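# The Relative Equivalences of Iterated Belief Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sauerwald, Kern-Isberner and Beierle axiomatise iterated contraction by four postulates. Two of them say that certain sequences of contractions yield equivalent beliefs relative to a proposition. We determine all valid laws of this kind, for sequences of any length. The signature is finite, belief sets are consistent, and a law is valid if it holds for every iterated contraction operator on every set of epistemic states. For any two sequences we give the weakest proposition relative to which their outcomes must agree. We also give a complete calculus for relative equivalences and relative inclusions. Over at least two variables, neither of the other two postulates follows from valid biconditionals between nested contractionals. The classification rests on an explicit criterion for when a belief that survives one sequence must survive another. If the two beliefs may differ, the corresponding problem is coNP-complete, even for formulas given by truth tables.

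## 1 Introduction

The theory of Alchourrón, Gärdenfors and Makinson (AGM) [1] describes single belief changes. Darwiche and Pearl [7] added postulates for two successive revisions. Counterparts for contraction are due to Chopra, Ghose, Meyer and Wong [6] and to Konieczny and Pino Pérez [11]. Sauerwald, Kern-Isberner and Beierle [13] recast these as four short postulates, (C8) to (C11). Their tools are Bochman's contractionals [2] and a new relation, $\alpha$-equivalence, which holds between belief sets that have the same models within $\alpha$.

They propose $\alpha$-equivalence as a language for the invariants of contraction. They exhibit three invariants, namely a one-step law, (C8) and (C9), and they refute a plausible variant (C9′). The postulates (C10) and (C11) are stated as implications instead. This suggests two questions. *What are all the invariants?* And *can (C10) and (C11) also be stated as invariants, if longer sequences of contractions are allowed?*

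Neither question is settled by the representation theorem. The postulates leave many choices at each step. Moreover, contraction accumulates worlds, so an early choice can decide whether a later contraction affects the beliefs at all.

To our knowledge, these questions have not been considered. The sequel [14] characterises further groups of two-step postulates. Particular constructions are studied in [3, 5, 12]. Closest in aim is the axiomatisation of iterated contraction by Hild and Spohn [10], which concerns the narrower class of contractions induced by ranking functions. Nested conditionals for revision were studied by Boutilier [4] and by Eiter and Gottlob [8]. The complexity results of [8, 15] concern inference from a given state, whereas our laws quantify over all states and operators.

For finite signatures, consistent belief sets and arbitrary sets of epistemic states, we obtain:

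- A criterion for all valid transfer laws between two nested contractionals with the same conclusion
- The strongest relative equivalence between any two sequences, and a complete calculus for relative equivalences and inclusions
- A proof that valid biconditionals cannot replace (C10) or (C11), given at least two variables
- coNP-completeness of transfer with different conclusions, for formulas given by truth tables

Section 2 recalls the results we use. Section 3 introduces the laws and their semantics. Section 4 contains the characterisations and ends with the completeness theorem. Section 5 lists open questions.

## 2 Formal Background

### 2.1 Propositional Logic

Let $\mathcal L$ be the propositional language over a finite non-empty signature $\Sigma$, and let $\Omega$ be its set of worlds. A world is also read as a complete conjunction. We write $[\![\alpha]\!]$ for the set of models of $\alpha$. A formula is *contingent* if it is equivalent to neither $\top$ nor $\bot$.

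For a total preorder $\le$ on $\Omega$, we write $<$ for its strict part and $\min(A,\le)$ for the set of least elements of $A\subseteq\Omega$. The *bottom* of $\le$ is $K(\le)=\min(\Omega,\le)$.

### 2.2 Epistemic States and Belief Changes

A set of epistemic states is any set $\mathcal E$ whose elements $\Psi$ carry a deductively closed belief set $\mathrm{Bel}(\Psi)$. **We assume throughout that belief sets are consistent.** We write $\|\Psi\|$ for the models of $\mathrm{Bel}(\Psi)$, and $\Psi\models\gamma$ for $\gamma\in\mathrm{Bel}(\Psi)$. Two belief sets $X,Y$ are *$\alpha$-equivalent*, written $X=_\alpha Y$, if they have the same models in $[\![\alpha]\!]$ [13].

A *faithful assignment* maps each $\Psi$ to a total preorder $\le_\Psi$ with bottom $\|\Psi\|$. A function $\div:\mathcal E\times\mathcal L\to\mathcal E$ is an *AGM contraction operator* if some faithful assignment satisfies

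$$\|\Psi\div\alpha\|=\|\Psi\|\cup\min([\![\neg\alpha]\!],\le_\Psi).\tag{1}$$

This is equivalent to the AGM postulates for epistemic states [11], numbered (C1) to (C7) in [13].

### 2.3 Iterated Contraction

An *iterated contraction operator* is an AGM contraction operator that satisfies the following postulates of [13]:

- **(C8)** If $\neg\alpha\models\beta$, then $\mathrm{Bel}(\Psi\div\alpha\div\beta)=_\alpha\mathrm{Bel}(\Psi\div\beta)$.
- **(C9)** If $\alpha\models\beta$, then $\mathrm{Bel}(\Psi\div\alpha\div\beta)=_{\neg\beta}\mathrm{Bel}(\Psi\div\beta)$.
- **(C10)** If $\neg\alpha\models\gamma$ and $\Psi\div\beta\models\gamma$, then $\Psi\div\alpha\div\beta\models\gamma$.
- **(C11)** If $\alpha\models\gamma$ and $\Psi\div\alpha\div\beta\models\gamma$, then $\Psi\div\beta\models\gamma$.

**Definition 1 (Successor).** Let $\le$ and $\le'$ be total preorders and let $A\subseteq\Omega$. We call $\le'$ a *weak $A$-successor* of $\le$ if (S1) and (S2) hold, and an *$A$-successor* if (S3) holds as well.

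- **(S1)** $K(\le')=K(\le)\cup\min(A,\le)$.
- **(S2)** The two preorders agree on $A$ and agree on $\Omega\setminus A$.
- **(S3)** For $x\in A$ and $y\notin A$, $x<y$ implies $x<'y$, and $x\le y$ implies $x\le'y$.

**Proposition 1 ([13, Proposition 9 and Theorem 1]).** *An AGM contraction operator satisfies (C8) to (C11) if and only if there is a faithful assignment in which $\le_{\Psi\div\alpha}$ is always a $[\![\neg\alpha]\!]$-successor of $\le_\Psi$. It satisfies (C8) and (C9) if and only if the same holds with weak successors.*

We often use the following consequence of (S2) and (S3):

- **(P)** The relations $x\le y$ and $x<y$ each persist in an $A$-successor, unless $y\in A$ and $x\notin A$.

## 3 Nested Contractionals and Their Laws

### 3.1 Three Kinds of Laws

The letters $\rho,\sigma,\tau$ denote finite sequences of formulas. Juxtaposition is concatenation, and $\varepsilon$ is the empty sequence. The state $\Psi\div\sigma$ results from contracting the entries of $\sigma$ from left to right. We say that $\Psi$ accepts the *nested contractional* $[\gamma\mid\sigma]$ if $\Psi\div\sigma\models\gamma$. For sequences of length one, these are the contractionals of [2, 13].

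**Definition 2 (Laws).** Given an operator and a state $\Psi$,

- the *transfer law* $[\gamma\mid\tau]\Rightarrow[\delta\mid\sigma]$ holds if $\Psi\div\tau\models\gamma$ implies $\Psi\div\sigma\models\delta$;
- the *relative inclusion* $\sigma\sqsubseteq_\theta\tau$ holds if $\|\Psi\div\sigma\|\cap[\![\theta]\!]\subseteq\|\Psi\div\tau\|$;
- the *relative equivalence* $\sigma\approx_\theta\tau$ holds if $\mathrm{Bel}(\Psi\div\sigma)=_\theta\mathrm{Bel}(\Psi\div\tau)$.

A law is *valid* if it holds in every state, for every iterated contraction operator on every set of epistemic states.

Thus $\sigma\sqsubseteq_\theta\tau$ says that every belief of the form $\theta\to\gamma$ that survives $\tau$ also survives $\sigma$. For a world $\omega$, the inclusion $\sigma\sqsubseteq_\omega\tau$ is the transfer law $[\neg\omega\mid\tau]\Rightarrow[\neg\omega\mid\sigma]$.

| Axiom | Law | Condition |
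|---|---|---|
| (E1) | $\alpha\approx_\alpha\varepsilon$ | |
| (E2) | $\alpha\approx_\top\beta$ | $\alpha\equiv\beta$ |
| (E3) | $\rho\beta\approx_\top\rho$ | $\beta\equiv\bot$, or $\beta\models\alpha$ for an entry $\alpha\not\equiv\top$ of $\rho$ |
| (C8) | $\alpha\beta\approx_\alpha\beta$ | $\neg\alpha\models\beta$ |
| (C9) | $\alpha\beta\approx_{\neg\beta}\beta$ | $\alpha\models\beta$ |
| (I1) | $\varepsilon\sqsubseteq_\top\alpha$ | |
| (I2) | $\alpha\sqsubseteq_{\neg\beta}\beta$ | $\alpha\models\beta$ |
| (C10) | $\alpha\beta\sqsubseteq_\alpha\beta$ | |
| (C11) | $\beta\sqsubseteq_{\neg\alpha}\alpha\beta$ | |

**Figure 1.** Axioms for relative equivalences and relative inclusions.

Figure 1 restates (C8) to (C11) in this notation. Its other axioms hold for every AGM contraction operator. Indeed, (E1), (E2) and (I1) are immediate from (1). In (E3), the set $\|\Psi\div\rho\|$ already contains a countermodel of $\beta$, so the last step adds no world. Axiom (I2), the partial antitony of [1], holds because $\min(A,\le)\cap B\subseteq\min(B,\le)$ whenever $B\subseteq A$.

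A law is *derivable* if it follows from Figure 1 by these rules:

1. Each $\approx_\theta$ is reflexive, symmetric and transitive. Each $\sqsubseteq_\theta$ is transitive and contains $\approx_\theta$.
2. The same sequence may be prefixed to both sides of a law.
3. From a law with each of the subscripts $\theta_1,\dots,\theta_r$, where $r\ge0$, infer the same law with any subscript $\theta\models\theta_1\vee\dots\vee\theta_r$.

The rules preserve validity, so derivable laws are valid. A derivation of an equivalence can use only the first five axioms.

### 3.2 Runs

From now on, let $\sigma=\alpha_1\dots\alpha_n$ and $\tau=\beta_1\dots\beta_m$. We put

$$A_i=[\![\neg\alpha_i]\!],\qquad B_k=[\![\neg\beta_k]\!],\qquad A_0=B_0=\Omega .$$

Let $p$ be the length of the longest common prefix of $\sigma$ and $\tau$. Prefixes are compared syntactically, since equivalent inputs need not produce the same state.

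A *run* along $\sigma$ is a sequence $\le_0,\dots,\le_n$ in which each $\le_i$ is an $A_i$-successor of $\le_{i-1}$. Its bottoms can only grow, and $K(\le_j)$ meets every non-empty $A_i$ with $0\le i\le j$. A *run pair* consists of runs along $\sigma$ and $\tau$ that agree at positions $0,\dots,p$.

We build runs from the following steps. Let $S$ be an initial segment of $A$, meaning that $S\subseteq A$ and that $y\in S$ whenever $y\in A$ and $y\le x$ for some $x\in S$. To *promote* $S$, arrange the worlds in three consecutive blocks:

1. the single layer $K(\le)\cup\min(A,\le)$;
2. the remaining worlds of $S$, ordered by $\le$;
3. all other worlds, ordered by $\le$.

The result is an $A$-successor. Condition (S1) is clear. The blocks cut both $A$ and its complement into consecutive intervals, which gives (S2). For (S3), a world $y\notin A$ lies either in the last block or in $K(\le)$. In the latter case, every $x\le y$ also lies in $K(\le)$.

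Promoting $\emptyset$ is the *natural* step, and promoting $A$ is the *moderate* step. Both are well known [12]. If $A$ is empty or meets $K(\le)$, the natural step leaves $\le$ unchanged.

**Proposition 2.** *Every state of an iterated contraction operator induces a run pair, and every run pair is induced in this way.*

*Proof.* The first claim follows from Proposition 1. Conversely, a run pair assigns a preorder $\le_\rho$ to each prefix $\rho$ of $\sigma$ or $\tau$. Take as states all pairs $(\le,\rho)$ of a total preorder and a sequence, with model set $K(\le)$. If $\rho\alpha$ is a prefix of $\sigma$ or $\tau$, put $(\le_\rho,\rho)\div\alpha=(\le_{\rho\alpha},\rho\alpha)$. In all other cases, take the natural step and append $\alpha$. By Proposition 1, this is an iterated contraction operator, and $(\le_\varepsilon,\varepsilon)$ induces the given pair. ∎

Validity can therefore be tested on run pairs. The states in this proof remember their history. The next proposition shows that fresh variables can take over this role.

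**Proposition 3.** *Suppose that the entries of $\sigma$ and $\tau$ are contingent and that equivalent entries are identical. Then every invalid law between $\sigma$ and $\tau$ fails for some iterated contraction operator over a finite extension of $\Sigma$ whose states are the total preorders and which treats equivalent inputs alike.*

*Proof.* Take a run pair $(\le_\rho)_\rho$ violating the law. Give the $N$ distinct non-empty prefixes of $\sigma$ and $\tau$ the weights $1,2,\dots,2^{N-1}$. Let $s_\rho(u)$ be the total weight of those non-empty prefixes of $\rho$ whose last entry is false in the world $u$.

Add $N+1$ variables, so that worlds become pairs $(u,r)$ with $0\le r<2^{N+1}$. In $\preceq_\rho$, the worlds $(u,0)$ come first, ordered by $\le_\rho$. The other worlds follow, ordered by the number $r-s_\rho(u)$. Passing from $\rho$ to $\rho\alpha$ lowers this number by a constant on the countermodels of $\alpha$. Hence $\preceq_{\rho\alpha}$ is a $[\![\neg\alpha]\!]$-successor of $\preceq_\rho$. The bottom of $\preceq_\rho$ is $K(\le_\rho)\times\{0\}$.

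These preorders are pairwise distinct. For $\rho\ne\rho'$, take the heaviest sequence that is a prefix of exactly one of them. Let $u$ falsify and $v$ satisfy its last entry. Then $d=s_\rho(u)-s_\rho(v)$ differs from $s_{\rho'}(u)-s_{\rho'}(v)$. Since $|d|<2^N$, we can choose indices $r,r'\ge1$ with $r-r'=d$. The worlds $(u,r)$ and $(v,r')$ are tied in $\preceq_\rho$ but not in $\preceq_{\rho'}$.

The prescribed transitions therefore do not conflict. Use them for all equivalent inputs, and use natural steps elsewhere. ∎

## 4 Laws for Iterated Contraction

We first characterise the transfer laws with a fixed conclusion, and deduce the valid inclusions and equivalences. We then turn to biconditionals and to transfer with different conclusions.

### 4.1 Transfer of Nested Contractionals

**Definition 3.** Let $G\subseteq\Omega$. A position $j$ of $\sigma$ with $j>p$ is *$G$-live* if no non-empty $A_i$ with $0\le i<j$ is contained in $A_j\cup G$. It is *live* if it is $\emptyset$-live. For a world $\omega$, put

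$$C^\sigma_j(\omega)=\bigcap\{A_i\mid p<i\le j,\ \omega\in A_i\},\qquad D^\sigma_j(\omega)=\bigcup\{A_i\mid p<i\le j,\ \omega\notin A_i\}.$$

The same notions are defined for $\tau$, using the sets $B_k$.

Intuitively, $C^\sigma_j(\omega)$ contains the worlds that $\omega$ has had no opportunity to overtake since the sequences parted. The set $D^\sigma_j(\omega)$ contains those that have had an opportunity to overtake $\omega$.

**Proposition 4 (Transfer Criterion).** *Let $G=[\![\neg\gamma]\!]$. The law $[\gamma\mid\tau]\Rightarrow[\gamma\mid\sigma]$ is valid if and only if one of the following holds:*

- **(T1)** *Some non-empty $B_k$ with $k\ge1$ is contained in $G$.*
- **(T2)** *For every $G$-live position $j$ of $\sigma$ and every $\omega\in A_j\cap G$, there is $k>p$ with*
$$\omega\in B_k\quad\text{and}\quad B_k\setminus G\subseteq C^\sigma_j(\omega)\setminus D^\tau_k(\omega).$$

*Proof.* Write $\le_i$ for the run along $\sigma$ and $\le'_k$ for the run along $\tau$. The law says that $K(\le'_m)$ meets $G$ whenever $K(\le_n)$ does.

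**Part I: Sufficiency.** Under (T1), $K(\le'_m)$ always meets $G$. So assume (T2), and let $j$ be least such that $K(\le_j)$ contains some $\omega\in G$. If $j\le p$, we are done.

Otherwise $\omega\in\min(A_j,\le_{j-1})$. As $\omega\notin K(\le_{j-1})$, this bottom avoids $A_j$. It also avoids $G$, and it meets every non-empty $A_i$ with $i<j$. Hence $j$ is $G$-live.

Let $x\in C^\sigma_j(\omega)$, so that $x\in A_j$. If $x<_p\omega$, then (P) gives $x<_{j-1}\omega$, contradicting the minimality of $\omega$. Therefore

$$\omega\le_p x\quad\text{for all }x\in C^\sigma_j(\omega).\tag{2}$$

Take $k$ from (T2), and let $x\in B_k\setminus G$. By (2), $\omega\le'_p x$. Since $x\notin D^\tau_k(\omega)$, (P) yields $\omega\le'_{k-1}x$. So if $\min(B_k,\le'_{k-1})$ contains a world outside $G$, it also contains $\omega$. In any case it meets $G$, and so does $K(\le'_m)$.

**Part II: Necessity.** Suppose that (T1) fails and that $j$ and $\omega$ violate (T2). Write $C=C^\sigma_j(\omega)$ and $D_k=D^\tau_k(\omega)$. Let $\le_0$ have the following layers, omitting empty ones:

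$$\Omega\setminus(A_j\cup G)\ \ <\ \ A_j\setminus(C\cup G)\ \ <\ \ \{\omega\}\cup(C\setminus G)\ \ <\ \ G\setminus\{\omega\}.$$

Call the first set $L$. Since $j$ is $G$-live, $L$ meets every non-empty $A_i$ with $0\le i<j$. In particular, $L$ is the bottom. Let both runs stay at $\le_0$ up to position $p$.

*The run along $\sigma$.* For $p<i<j$, take the moderate step if $\omega\in A_i$, and leave the preorder unchanged otherwise. The bottom remains $L$. We claim that $\omega\le_{j-1}x$ for every $x\in A_j$.

By (P), none of these steps destroys a relation $\omega\le x$. If $x\in C$, this relation holds initially. If $x\in A_j\setminus C$, some $A_i$ with $p<i<j$ contains $\omega$ but not $x$. As $x\notin L$, that step puts $\omega$ below $x$. This proves the claim. Continuing with natural steps gives $\omega\in K(\le_n)$.

*The run along $\tau$.* We maintain the following conditions for $k=p,\dots,m$:

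- (i) $x\le'_k\omega$ for all $x\notin G$, and $\omega<'_k g$ for all $g\in G\setminus\{\omega\}$.
- (ii) $x<'_k\omega$ for all $x\notin G$ that lie outside $C\setminus D_k$.

They hold for $k=p$. They put the worlds of $L$ strictly below all worlds of $G$, so they imply $K(\le'_k)\cap G=\emptyset$. Assume that they hold for $k-1$.

*Case 1: $\omega\in B_k$.* Here $D_k=D_{k-1}$. As (T2) is violated, some $x\in B_k\setminus G$ lies outside $C\setminus D_k$. By (ii), all minimal worlds of $B_k$ are then strictly below $\omega$. Take the natural step. It changes no comparison with $\omega$, so (i) and (ii) persist.

*Case 2: $\omega\notin B_k$.* Here $D_k=D_{k-1}\cup B_k$. By (i), $S=B_k\setminus G$ is an initial segment of $B_k$. Since (T1) fails, $S$ is non-empty unless $B_k$ is empty, so it contains all minimal worlds of $B_k$. Promote $S$. This puts $S$ strictly below $\omega$ and changes no other comparison with $\omega$. Again (i) and (ii) hold.

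Thus $K(\le'_m)$ avoids $G$ while $K(\le_n)$ meets it. By Proposition 2, the law is invalid. ∎

### 4.2 Relative Inclusions and Relative Equivalences

A law with subscript $\theta$ is valid if and only if it is valid with each subscript $\omega\in[\![\theta]\!]$. By rule 3, the same is true of derivability. It therefore suffices to treat single worlds.

**Definition 4.** The *pivot* of $\sigma$ for $\omega$ is the last live position $j$ with $\omega\in A_j$, if there is one. A position $j>p$ is *unsplit* if, for every $i$ with $p<i<j$, either $A_j\subseteq A_i$ or $A_j\cap A_i=\emptyset$. The same terms apply to $\tau$.

If $\omega\in A_j$, then $j$ is unsplit exactly when $A_j\subseteq C^\sigma_j(\omega)\setminus D^\sigma_j(\omega)$.

**Proposition 5.** *For every world $\omega$, the following are equivalent:*

- *(a) $\sigma\sqsubseteq_\omega\tau$ is valid.*
- *(b) $\sigma\sqsubseteq_\omega\tau$ is derivable.*
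- *(c) Either $\sigma$ has no pivot for $\omega$, or it has a pivot $j$ and some $k>p$ satisfies*
$$\omega\in B_k\subseteq C^\sigma_j(\omega)\setminus D^\tau_k(\omega).\tag{3}$$

*Proof.* We already know that (b) implies (a).

**Part I: (a) implies (c).** Apply Proposition 4 with $G=\{\omega\}$. A pivot $j$ is $G$-live, because $\omega\in A_j$. Note also that $\omega\in C^\sigma_j(\omega)\setminus D^\tau_k(\omega)$ for every $k>p$. Hence (T2) gives (3). Under (T1), some $B_k$ equals $\{\omega\}$. Then $k>p$, since otherwise $j$ would not be live, and (3) holds again.

**Part II: (c) implies (b).** We use rules 2 and 3 without mention. Let $j$ be the pivot, or let $j=p$ if there is none. For each $i>j$, either $\omega\models\alpha_i$ or $i$ is not live. So (E1) or (E3) removes these entries one at a time, from the right, and we derive

$$\sigma\approx_\omega\alpha_1\dots\alpha_j.\tag{4}$$

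If there is no pivot, the right side is a prefix of $\tau$, and repeated use of (I1) finishes the derivation. Otherwise take $k$ as in (3), and continue by the following $\sqsubseteq_\omega$-steps.

1. Replace $\alpha_j$ by $\beta_k$. This uses (I2), as $\omega\in B_k\subseteq A_j$.
2. For $i=j-1,\dots,p+1$, delete the entry $\alpha_i$, which stands directly before the final $\beta_k$. If $\omega\in A_i$, then $B_k\subseteq A_i$ and (C9) applies. If $\omega\notin A_i$, then (C10) applies.
3. For $i=p+1,\dots,k-1$, insert $\beta_i$ directly before the final $\beta_k$. If $\omega\in B_i$, then (C11) applies. If $\omega\notin B_i$, then $B_i\cap B_k=\emptyset$ and (C8) applies.
4. Append $\beta_{k+1},\dots,\beta_m$ by (I1).

The resulting sequence is $\tau$. ∎

Each of the four iteration postulates handles exactly one case in steps 2 and 3. For equivalences, the cases that need (C10) and (C11) turn out not to occur.

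**Proposition 6.** *For every world $\omega$, the following are equivalent:*

- *(a) $\sigma\approx_\omega\tau$ is valid.*
- *(b) $\sigma\approx_\omega\tau$ is derivable.*
- *(c) Either neither sequence has a pivot for $\omega$, or $\sigma$ and $\tau$ have unsplit pivots $j$ and $k$ with $\alpha_j\equiv\beta_k$.*

*Proof.* Again (b) implies (a). We omit the argument $\omega$ of $C$ and $D$.

**Part I: (a) implies (c).** By symmetry, we may assume that $\sigma$ has a pivot $j$. By Proposition 5, there is a least $k$ satisfying (3).

We claim that $k$ is live. Suppose that $\emptyset\ne B_i\subseteq B_k$ with $0\le i<k$. If $i\le p$, then $A_i=B_i\subseteq A_j$, although $j$ is live. If $i>p$, then $\omega\in B_i$, because $B_k$ avoids $D^\tau_k$. Since $D^\tau_i\subseteq D^\tau_k$, the position $i$ also satisfies (3), contradicting the choice of $k$. This proves the claim.

So $\tau$ has a pivot $k'\ge k$. The same argument, applied to $\tau\sqsubseteq_\omega\sigma$, gives a live position $j'$ with $\omega\in A_{j'}\subseteq C^\tau_{k'}\setminus D^\sigma_{j'}$. Since $j$ is the pivot, $j'\le j$. Consequently

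$$A_{j'}\subseteq C^\tau_{k'}\subseteq B_k\subseteq C^\sigma_j\subseteq A_{j'},$$

and these four sets are equal. In particular, $A_{j'}\subseteq A_j$ and $B_k\subseteq B_{k'}$. As $j$ and $k'$ are live, $j'=j$ and $k'=k$.

Thus $A_j=B_k$. This set equals both $C^\sigma_j$ and $C^\tau_k$, and it avoids both $D^\sigma_j$ and $D^\tau_k$. Hence both pivots are unsplit.

**Part II: (c) implies (b).** If there are no pivots, (4) reduces both sequences to their common prefix. Otherwise it reduces $\sigma$ to $\alpha_1\dots\alpha_j$. Delete $\alpha_{j-1},\dots,\alpha_{p+1}$ in turn, by (C9) if $A_j\subseteq A_i$ and by (C8) if $A_j\cap A_i=\emptyset$. This derives $\sigma\approx_\omega\alpha_1\dots\alpha_p\alpha_j$. Likewise we derive $\tau\approx_\omega\alpha_1\dots\alpha_p\beta_k$, and (E2) joins the two. ∎

### 4.3 No Biconditional Postulates for (C10) and (C11)

By Proposition 6, the postulates (C10) and (C11) contribute no relative equivalence. This extends to a much larger language. A *biconditional law* has the form

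$$f(\mathrm{Bel}(\Psi\div\sigma))=f'(\mathrm{Bel}(\Psi\div\tau)),$$

where $f$ and $f'$ are arbitrary functions on belief sets. Validity is defined as before. This covers all relative equivalences. It also covers every statement that $\Psi$ accepts $[\delta\mid\sigma]$ if and only if it accepts $[\gamma\mid\tau]$.

**Proposition 7.** *Every valid biconditional law holds for every AGM contraction operator that satisfies (C8) and (C9).*

*Proof.* For $p\le i\le n$, let $R_i$ be the set of total preorders whose bottom meets every non-empty set among $A_1,\dots,A_i$. For ${\le}\in R_i$, let $F_i(\le)$ be the value of $f$ on the belief set reached from $\le$ by natural steps for $A_{i+1},\dots,A_n$. Define $F'_k$ from $\tau$ and $f'$ in the same way. Natural steps along the common prefix fix each member of $R_p$. So validity gives

$$F_p=F'_p\quad\text{on }R_p.\tag{5}$$

Let $i>p$ and ${\le}\in R_{i-1}$, and let $\le'$ be an $A_i$-successor of $\le$. Consider the run along $\sigma$ that stays at $\le$ up to position $i-1$, moves to $\le'$, and then takes natural steps. It forms a run pair with the natural run along $\tau$ from $\le$. Hence $F_i(\le')=F'_p(\le)$, whichever successor was chosen. Comparing with the natural successor gives

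$$F_i(\le')=F_{i-1}(\le).\tag{6}$$

We show that (6) also holds if $\le'$ is only a weak $A_i$-successor. The result of a moderate step depends only on the new bottom and on the restrictions of the preorder to $A_i$ and its complement. Thus $\le$ and $\le'$ have the same moderate $A_i$-successor $\le''$. Moreover, $\le'$ belongs to $R_{i-1}$ and is its own $A_i$-successor. Three applications of (6) give

$$F_i(\le')=F_{i-1}(\le')=F_i(\le'')=F_{i-1}(\le).$$

Now let $\div$ satisfy (C8) and (C9), so that its steps are weak successors by Proposition 1. Let ${\le}\in R_p$ be the preorder reached from $\Psi$ after the common prefix. Iterating (6) gives $f(\mathrm{Bel}(\Psi\div\sigma))=F_p(\le)$. Symmetrically, $f'(\mathrm{Bel}(\Psi\div\tau))=F'_p(\le)$. The claim follows from (5). ∎

**Proposition 8.** *If $|\Sigma|\ge2$, some AGM contraction operator satisfies every valid biconditional law but violates both (C10) and (C11).*

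*Proof.* Take the total preorders as states. To contract $\alpha$, form the bottom required by (1). Above it put the remaining models of $\alpha$, and then the remaining countermodels, each in their old order. This is a weak successor, so Propositions 1 and 7 give all valid biconditional laws.

Take distinct worlds $x,y,z$ and a state $\Psi$ with bottom $\{z\}$ and $x<y$. Let $[\![\neg\alpha]\!]=\{z,x\}$ and $[\![\neg\beta]\!]=\{x,y\}$. Then $\|\Psi\div\beta\|=\{z,x\}$ and $\|\Psi\div\alpha\div\beta\|=\{z,y\}$. So (C10) fails for $\gamma=\neg y$, and (C11) fails for $\gamma=\neg x$. ∎

### 4.4 Transfer with Different Conclusions

In Proposition 4, as in (C10) and (C11), the same belief occurs on both sides. Without this restriction the problem becomes hard. We represent formulas by truth tables, so that the hardness cannot come from propositional reasoning.

**Proposition 9.** *Let the signature be part of the input, and let all formulas be given by truth tables. Deciding the validity of $[\gamma\mid\tau]\Rightarrow[\delta\mid\sigma]$ takes polynomial time if $\gamma\equiv\delta$. In general it is coNP-complete, even if $\gamma\models\delta$.*

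*Proof.* The first claim follows from Proposition 4. A violating run pair is a polynomial certificate of invalidity, so the problem lies in coNP.

For hardness, we reduce monotone satisfiability to invalidity. An instance is a non-empty set of non-empty clauses, each of which has only positive literals (sign $+$) or only negative literals (sign $-$). This problem is NP-complete [9, LO2].

We use the following distinct worlds, where $e\in\{+,-\}$:

- $s$, $w$, $t^+$ and $t^-$;
- $g^e_v$ and $x^e_v$ for each variable $v$ of the instance;
- $h_{v,c}$ for each variable $v$ occurring in a clause $c$.

Add unused worlds until their total number is a power of two. Let $G$ consist of $w$ and all $t$- and $g$-worlds, and let $H$ consist of all $x$- and $h$-worlds. Put $[\![\neg\gamma]\!]=G$ and $\delta=\neg w$. Then $\gamma\models\delta$.

We specify the entries of the sequences by their sets of countermodels. The sequence $\sigma$ lists

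1. $\{t^e\}\cup\{x^e_v\mid v\text{ a variable}\}$, for each $e$;
2. $\{g^e_v\}\cup\{h_{v,c}\mid c\text{ has sign }e\text{ and contains }v\}$, for each $v$ and $e$;
3. finally, $H\cup\{w\}$.

The sequence $\tau$ first lists $\{t^e\}\cup\{h_{v,c}\mid v\text{ occurs in }c\}$ for each clause $c$, where $e$ is the sign of $c$. It then lists, for each variable $v$, the three consecutive sets

$$\{s,g^+_v,x^+_v\},\qquad\{g^+_v,x^-_v\},\qquad\{g^-_v,x^+_v\}.\tag{7}$$

Here $p=0$. A run pair violates the law exactly when the last bottom along $\sigma$ contains $w$ and the last bottom along $\tau$ avoids $G$.

**Part I: A violating run pair yields a satisfying assignment.** Let $\le$ be the initial preorder. Its bottom avoids $G$. So $w$ enters the bottom at the last step of $\sigma$, and no world of $H$ has entered before that step. The earlier sets of $\sigma$ are pairwise disjoint. By (S2), each still carries its initial order when it is contracted, and its minimal worlds then lie outside $H$. Hence

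$$t^e<x^e_v\ \text{ for all }v,e,\qquad g^e_v<h_{v,c}\ \text{ whenever }c\text{ has sign }e\text{ and contains }v.\tag{8}$$

When $\tau$ contracts the set of a clause $c$ of sign $e$, some $h_{v,c}$ must be strictly below $t^e$. This world lies in no earlier set of $\tau$, so by (P) we have $h_{v,c}<t^e$ initially. By (8), every clause of sign $e$ thus contains a variable $v$ with $g^e_v<t^e$.

No variable satisfies both $g^+_v<t^+$ and $g^-_v<t^-$. Otherwise (8) gives $g^+_v<x^+_v$ and $g^-_v<x^-_v$. Let $\le'$ be the preorder just after the first step of (7). No set up to that point separates either pair, so both relations hold in $\le'$. The second step of (7) requires $x^-_v<'g^+_v$. It preserves the order of $x^+_v$ and $g^-_v$, so the third step requires $x^+_v<'g^-_v$. This gives the impossible cycle

$$g^+_v<'x^+_v<'g^-_v<'x^-_v<'g^+_v.$$

Hence making $v$ true exactly when $g^+_v<t^+$ satisfies every clause.

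**Part II: A satisfying assignment yields a violating run pair.** Call $g^e_v$ *good* if the literal of sign $e$ on $v$ is true. Call $h_{v,c}$ *good* if the literal on $v$ in $c$ is true. The initial preorder has the following layers, omitting empty ones:

| Layer | Worlds | Layer | Worlds |
|---|---|---|---|
| 0 | $s$ and the unused worlds | 7 | good $g^+_v$ |
| 1 | $w$ | 8 | good $h_{v,c}$ with $c$ positive |
| 2 | good $g^-_v$ | 9 | $t^+$ |
| 3 | good $h_{v,c}$ with $c$ negative | 10 | all $x^+_v$ |
| 4 | $t^-$ | 11 | the other $g^+_v$ |
| 5 | all $x^-_v$ | 12 | the other $h_{v,c}$ |
| 6 | the other $g^-_v$ | | |

This preorder satisfies (8). Hence natural steps along $\sigma$ add no world of $H$ to the bottom, and the last step adds $w$.

Along $\tau$, take natural steps for the clauses. Each clause set contains a good $h$-world below its $t$-world, so only $h$-worlds enter the bottom.

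When (7) is reached for $v$, the four worlds $g^\pm_v,x^\pm_v$ are outside the bottom and still have their initial order. Choose the first step of (7) as follows.

- If $v$ is false, the order is $g^-_v<x^-_v<x^+_v<g^+_v$. Move $x^+_v$ to a new layer directly below that of $g^-_v$.
- If $v$ is true, the order is $x^-_v<g^-_v<g^+_v<x^+_v$. Move $g^+_v$ and $x^+_v$ to two new layers directly below that of $g^-_v$, keeping their order.

The bottom is unchanged, as (S1) requires because it contains $s$. Only worlds of the contracted set move, they move downwards, and the order within that set is kept. So both choices are successors.

In both cases we now have $x^-_v<g^+_v$ and $x^+_v<g^-_v$. Natural steps for the other two sets of (7) add only $x^-_v$ and $x^+_v$. Thus the bottom never meets $G$. ∎

### 4.5 Completeness Theorem for Iterated Contraction

We now collect the results on relative laws. For each live position $j$ of $\sigma$, put

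$$\varphi_j=\neg\alpha_j\wedge\bigwedge_{i>j,\ i\text{ live}}\alpha_i,\qquad\text{and put}\qquad\varphi_*=\bigwedge_{i\text{ live}}\alpha_i.$$

The models of $\varphi_j$ are the worlds with pivot $j$, and the models of $\varphi_*$ are the worlds without a pivot. Define $\psi_k$ and $\psi_*$ from $\tau$ in the same way. Let

$$\Theta(\sigma,\tau)=(\varphi_*\wedge\psi_*)\vee\bigvee_{(j,k)}(\varphi_j\wedge\psi_k),$$

where $(j,k)$ ranges over the pairs of live unsplit positions with $\alpha_j\equiv\beta_k$. This formula can be written down after $O((n+m)^2)$ entailment tests.

**Theorem 1 (Completeness Theorem).** *Let the signature be finite and all belief sets consistent. For all sequences $\sigma,\tau$ and every formula $\theta$, the following are equivalent:*

- *(a) $\sigma\approx_\theta\tau$ is valid.*
- *(b) $\sigma\approx_\theta\tau$ holds in every state of every AGM contraction operator satisfying (C8) and (C9).*
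- *(c) $\sigma\approx_\theta\tau$ is derivable from (E1) to (E3), (C8) and (C9).*
- *(d) $\theta\models\Theta(\sigma,\tau)$.*

*Moreover, $\sigma\sqsubseteq_\theta\tau$ is valid if and only if it is derivable from the axioms in Figure 1.*

*Proof.* The models of $\Theta(\sigma,\tau)$ are exactly the worlds that satisfy condition (c) of Proposition 6. That proposition and rule 3 give the equivalence of (a), (c) and (d). Proposition 7 shows that (a) implies (b), and the converse is immediate. The last claim follows from Proposition 5 and rule 3. ∎

**Example 1.** For contingent, non-equivalent formulas $\alpha$ and $\beta$, we obtain the following values up to equivalence.

| Case | $\Theta(\alpha\beta,\beta)$ | $\Theta(\alpha\beta,\beta\alpha)$ |
|---|---|---|
| $\neg\alpha\models\beta$ | $\alpha$ | $\top$ |
| $\alpha\models\beta$ | $\alpha\vee\neg\beta$ | $\alpha\leftrightarrow\beta$ |
| $\beta\models\alpha$ | $\alpha\wedge\beta$ | $\alpha\leftrightarrow\beta$ |
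| none of these | $\alpha\wedge\beta$ | $\alpha\wedge\beta$ |

So the subscript in (C8) is optimal. The subscript in (C9) can be weakened to $\alpha\vee\neg\beta$, and no further. The variant (C9′), refuted in [13] by an example, has the subscript $\neg\alpha$ and is therefore invalid for every pair in the second row.

The last column shows that two such contractions must commute, at the level of beliefs, exactly when $\alpha\vee\beta$ is a tautology. This is the condition in Hild and Spohn's law of restricted commutativity for ranking functions [10].

**Example 2.** Let $\sigma=(a,\ \neg a\wedge\neg b,\ \neg a)$ and $\tau=(\neg a,\ a)$. All positions are live, and only the second position of $\sigma$ fails to be unsplit. It is the pivot exactly for the models of $\neg a\wedge b$. For all other worlds the pivots match, so $\Theta(\sigma,\tau)\equiv a\vee\neg b$.

## 5 Conclusion and Future Work

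For finite signatures and consistent belief sets, we have determined all relative equivalences and inclusions that are valid over arbitrary sets of epistemic states. The three invariants found in [13], together with the AGM laws (E2) and (E3), generate all valid relative equivalences. Adding (C10), (C11) and two further AGM laws generates all valid relative inclusions. Over two or more variables, (C10) and (C11) cannot be replaced by biconditional laws, however long the sequences. For transfer laws, the explicit criterion for equal conclusions has no polynomial-time extension to different conclusions unless P = NP.

Two questions remain open. First, further laws can hold if the signature is fixed and states are identified with total preorders. Proposition 3 uses fresh variables and does not cover this case. Second, adding an independence postulate such as the one studied in [14] restricts the natural steps on which our counterexamples rely. It would be interesting to know which new invariants this creates.

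## References

[1] C. E. Alchourrón, P. Gärdenfors and D. Makinson. On the logic of theory change: Partial meet contraction and revision functions. *Journal of Symbolic Logic* 50, 510–530, 1985.

[2] A. Bochman. *A Logical Theory of Nonmonotonic Inference and Belief Change*. Springer, 2001.

[3] R. Booth and J. Chandler. Extending the Harper identity to iterated belief change. *IJCAI*, 2016. arXiv:1604.05419.

[4] C. Boutilier. Revision sequences and nested conditionals. *IJCAI*, 519–525, 1993.

[5] J. Chandler and R. Booth. Parallel belief contraction via order aggregation. arXiv:2501.13295, 2025.

[6] S. Chopra, A. Ghose, T. Meyer and K.-S. Wong. Iterated belief change and the recovery axiom. *Journal of Philosophical Logic* 37, 501–520, 2008.

[7] A. Darwiche and J. Pearl. On the logic of iterated belief revision. *Artificial Intelligence* 89, 1–29, 1997.

[8] T. Eiter and G. Gottlob. The complexity of nested counterfactuals and iterated knowledge base revisions. *IJCAI*, 1993.

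[9] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[10] M. Hild and W. Spohn. The measurement of ranks and the laws of iterated contraction. *Artificial Intelligence* 172, 1195–1218, 2008.

[11] S. Konieczny and R. Pino Pérez. On iterated contraction: Syntactic characterization, representation theorem and limitations of the Levi identity. *SUM*, 2017.

[12] R. Ramachandran, A. C. Nayak and M. A. Orgun. Three approaches to iterated belief contraction. *Journal of Philosophical Logic* 41, 115–142, 2012.

[13] K. Sauerwald, G. Kern-Isberner and C. Beierle. A conditional perspective for iterated belief contraction. arXiv:1911.08833, 2019.

[14] K. Sauerwald, G. Kern-Isberner and C. Beierle. A conditional perspective on the logic of iterated belief contraction. Preprint, 2022.

[15] N. Schwind, S. Konieczny, J.-M. Lagniez and P. Marquis. On computational aspects of iterated belief change. *IJCAI*, 1770–1776, 2020.
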